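# Model Averaging Based on Kullback–Leibler Distance under Non-Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zou and Carroll (2015) derived a weight choice criterion from the Kullback–Leibler (KL) distance under normality and proved its asymptotic optimality for squared error. This paper extends their theorem to the KL loss of smooth non-normal densities, such as the logistic and Student's t. The errors are i.i.d. with four moments, and the candidates are linear smoothers with bounded operator norms whose leverages need not be small. The new criterion has a penalty obtained by deconvolution. It is exactly unbiased when the error distribution is self-decomposable and the leverages lie in $[0,1]$. A regularized version applies whenever the characteristic function of the errors is nonzero almost everywhere. If the error distribution is known or estimated accurately enough, and the optimal risk grows fast enough relative to the complexity of the candidate set, the resulting estimator is asymptotically optimal in KL loss. In an example with logistic errors, the normal-theory weights miss the optimum by a factor of order at least $n^{1/4}$. For a logistic working density and symmetric errors whose characteristic function has a gap, no weight choice is asymptotically optimal for all mean vectors.

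**Key words and phrases:** Asymptotic optimality, deconvolution, Kullback–Leibler distance, leverage, model averaging, self-decomposability.

## 1. Introduction

A model average estimator is called asymptotically optimal if its loss is asymptotically equivalent to that of the best infeasible average. Hansen (2007) and Wan, Zhang and Zou (2010) established this property for Mallows model averaging. Zhang, Zou and Carroll (2015), hereafter ZZC, obtained a criterion by estimating the expected KL distance under normal errors. Their Theorem 2 gives its asymptotic optimality for general linear smoothers. That theorem allows non-normal errors, but its loss is squared error, which corresponds to the KL distance only for a normal fitted density. ZZC left the construction of criteria for other error distributions as an open question.

The theory for squared error has since advanced considerably; see Bellec (2018), Zhang (2021) and Peng (2025). The strongest result we know is that of Peng (2026). For $S$ affine candidates with bounded operator norms and sub-Gaussian errors of known variance, he showed that Mallows weights have excess loss of order $S$. When the mean and the intercepts have squared norms $O(n)$ and $S>\sqrt n$, the order improves to $\{n\log(eS/\sqrt n)\}^{1/2}$. These are the convex aggregation rates of Tsybakov (2003).

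Less is known for other losses. Rigollet (2012) aggregated non-random vectors under KL loss. Lu and Su (2015), Zhang et al. (2016) and Yu, Zhang and Liang (2024) treated quantile, likelihood and general losses by comparing fitted candidates with their pseudo-true limits. Such arguments restrict the model dimension relative to $n$. To our knowledge, no optimality theorem covers the KL loss of a non-normal location model for general linear smoothers, for example least squares fits with dimension proportional to $n$.

We prove such a theorem. Theorem 2 of ZZC is the special case of a normal working density. The difficulty is that, for a non-quadratic loss, the optimism of the training error depends on the unknown bias of the fit at each observation. We estimate this dependence by deconvolution, and we show that asymptotic optimality can be impossible when the deconvolution fails.

Several ingredients come from earlier work. Correcting optimism is the subject of Efron (2004). Removing the bias of a nonlinear function by deconvolution is familiar in measurement error models (Stefanski (1989)). Ridge regularization of deconvolution is studied by Hall and Meister (2007), and the role of zeros of the characteristic function by Devroye (1989). For squared error, Averkamp and Houdré (2006) gave unbiased risk estimates under infinitely divisible noise, and Oliveira, Lei and Tibshirani (2021) estimated risk by adding Gaussian noise. Our reduction to a finite grid is Maurey's sampling argument, also used by Bellec (2018) and Peng (2026).

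Section 2 constructs the criterion and states its asymptotic optimality. Section 3 allows the error distribution to be estimated. Section 4 gives an example and the impossibility result, and Section 5 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

## 2. Weight Choice Criterion for a General Working Density

Let
$$
y=\mu+e,
$$
where $\mu\in\mathbb R^n$ is unknown and $e_1,\dots,e_n$ are i.i.d. with distribution $F$, mean zero, variance $\sigma^2>0$ and characteristic function $\chi$. The candidates are $P_{(s)}y$, $s=1,\dots,S$, with non-random matrices $P_{(s)}$. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^S:\sum_sw_s=1\}$, put
$$
P(w)=\sum_sw_sP_{(s)},\qquad \widehat\mu(w)=P(w)y,\qquad h_i(w)=P(w)_{ii}.
$$
We call $h_i(w)$ a leverage.

The fitted density of the $i$th observation is $g\{\cdot-\widehat\mu_i(w)\}$, where $g=\exp(-\rho)$ is a fixed working density. Define
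$$
\varphi(u)=E\{\rho(e_1-u)-\rho(e_1)\},\qquad L_n(w)=\sum_{i=1}^n\varphi\{\widehat\mu_i(w)-\mu_i\},
$$
and let $R_n(w)=EL_n(w)$ and $\xi_n=\inf_{w\in\mathcal W}R_n(w)$. If $g$ is the density of $F$, then $L_n(w)$ is the KL distance from the true to the fitted distribution. Otherwise it is the increase in that distance caused by replacing $\mu$ with $\widehat\mu(w)$. The Akaike information is $2\{nE\rho(e_1)+R_n(w)\}$.

The criterion rests on the following decomposition. Write $\widehat\mu_i(w)-\mu_i=he_i+b$, where $h=h_i(w)$ and $b$ is independent of $e_i$. The residual is $(1-h)e_i-b$. The error in predicting a new observation with error $e^*$ is $e^*-he_i-b$. We therefore seek a function of the residual that has the same expectation as $\rho(e^*-he_i-b)$, whatever the value of $b$.

Assume that $\rho''(x)=\int\exp(\mathrm itx)\,\nu(dt)$ for a finite complex measure $\nu$. Set
$$
A(h,t)=\frac{\chi(t-ht)-\chi(t)\chi(-ht)}{t^2},\qquad A(h,0)=\sigma^2h.
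$$
For $0<\lambda\le1$, define the real-valued penalty
$$
K_\lambda(h,x)=\int\frac{\exp(\mathrm itx)\,\overline{\chi(t-ht)}+\lambda}{|\chi(t-ht)|^2+\lambda}\,A(h,t)\,\nu(dt)
\tag{2.1}
$$
and the criterion
$$
\mathcal C_\lambda(w)=\sum_{i=1}^n\Big[\rho\{y_i-\widehat\mu_i(w)\}+K_\lambda\{h_i(w),y_i-\widehat\mu_i(w)\}\Big].
\tag{2.2}
$$

For many distributions no regularization is needed. Recall that $F$ is *self-decomposable* if $\chi(t)/\chi(ct)$ is a characteristic function for every $c\in(0,1)$. Examples are the normal, logistic, Laplace, centered gamma and Student's t distributions (Halgreen (1979), Sato (1999)). For such $F$ and $h\in[0,1]$, let $\zeta_h$ have characteristic function $\chi(t)\chi(-ht)/\chi(t-ht)$. Then (2.1) with $\lambda=0$ becomes
$$
K_0(h,x)=E\rho(x+\zeta_h)-\rho(x).
\tag{2.3}
$$
Thus $\mathcal C_0$ is the average training loss after each residual has received extra noise determined by its leverage. We speak of the *exact case* when $F$ is self-decomposable, all diagonal elements of the $P_{(s)}$ lie in $[0,1]$, and $\lambda=0$.

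**Theorem 1.** *Suppose Assumptions (C.1) and (C.2) hold.*

*(i) In the exact case, $E\mathcal C_0(w)=nE\rho(e_1)+R_n(w)$ for all $w\in\mathcal W$.*

*(ii) For $0<\lambda\le1$ and all $w\in\mathcal W$,*
$$
|E\mathcal C_\lambda(w)-nE\rho(e_1)-R_n(w)|\le C\varepsilon(\lambda)R_n(w),
$$
*where $C$ depends only on $F$, $g$ and the bound $\Lambda$ in (C.2), and*
$$
\varepsilon(\lambda)=\sup_{|h|\le\Lambda}\int\frac{\lambda(1+|t|)}{|\chi(t-ht)|^2+\lambda}\,|\nu|(dt).
$$
*Under Assumption (C.4), $\varepsilon(\lambda)\to0$ as $\lambda\to0$.*

To allow for estimated nuisance quantities, let $\widehat w$ minimize over $\mathcal W$ a computable version $\widehat{\mathcal C}$ of $\mathcal C_\lambda$. Put
$$
\delta_n=\inf_{c\in\mathbb R}\ \sup_{w\in\mathcal W}\frac{|\widehat{\mathcal C}(w)-\mathcal C_\lambda(w)-c|}{R_n(w)} .
$$
If $F$ is known, we take $\widehat{\mathcal C}=\mathcal C_\lambda$ and $\delta_n=0$. Section 3 bounds $\delta_n$ in other cases. The sequence $\omega_n\to0$ below is defined in Assumption (C.3).

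**Theorem 2.** *Suppose Assumptions (C.1)–(C.3) hold and $\delta_n=o_p(1)$. Suppose also that either*

*(i) the exact case applies; or*

*(ii) Assumption (C.4) holds and $\lambda=\lambda_n\in(0,1]$ satisfies $\lambda_n\to0$ and $\lambda_n^{-3/2}\omega_n\to0$.*

*Then*
$$
L_n(\widehat w)\Big\{\inf_{w\in\mathcal W}L_n(w)\Big\}^{-1}=1+o_p(1).
$$

Case (i) has no tuning parameter. In case (ii) a suitable $\lambda_n$ always exists, and $\lambda_n=1/\log n$ works whenever $\omega_n$ decreases polynomially.

**Remark 1.** Let $g$ be the standard normal density. Then $L_n(w)=\|\widehat\mu(w)-\mu\|^2/2$, and $2\mathcal C_\lambda$ is Mallows' criterion up to a constant, for every $\lambda$. Assumptions (C.3)(a) and (C.2) are Assumptions (A.1) and (A.2) of ZZC.

Take $2\widehat{\mathcal C}$ to be their criterion $\mathcal B^*$. Their (A.4) controls the replacement of $\sigma^2$ by $\widehat\sigma^2$. Their (A.3) and (A.5) make the remaining term, $2y^{\mathrm T}P^{\mathrm T}(w)\partial\widehat\sigma^2/\partial y$, uniformly $o_p(\xi_n)$. Hence $\delta_n=o_p(1)$, and their Theorem 2 follows. Identical distributions are not needed here: for normal $g$, the proof under (C.3)(a) uses only independence, the common mean and variance, and a uniform moment bound.

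**Remark 2.** Suppose $\|\mu\|^2=O(n)$. If $F$ has an exponential moment, (C.3)(b) holds whenever
$$
\min\{S\log n,\ (n\log 2S)^{1/2}\}\log^2n=o(\xi_n).
$$
The left side is within logarithmic factors of the rates that Peng (2026) obtained for squared error. If $\xi_n$ is of order $n$, then $\log S=o(n)$ suffices, with no moment beyond the fourth. Neither statement requires the leverages to tend to zero.

## 3. The Criterion under an Unknown Error Distribution

We consider two ways of estimating the criterion. The first keeps $g$ fixed and estimates $F$ nonparametrically. The second treats a correctly specified family with unknown scale, as ZZC did for the normal family. Let $W_2$ denote the quadratic Wasserstein distance.

**Theorem 3.** *Suppose Assumptions (C.1)–(C.3) hold.*

*(i) Let $0<\lambda\le1$. Let $\widehat{\mathcal C}$ be (2.2) with $F$ replaced by a mean-zero estimator $\widehat F$ such that $d_n=W_2(\widehat F,F)=o_p(1)$. Then*
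$$
\delta_n=O_p\{\lambda^{-1}d_n(n/\xi_n)^{1/2}\}.
$$
*If the candidates are least squares fits whose regressors together have rank $k_n$, then $n$ can be replaced by $k_n$.*

*(ii) Let $F$ be a logistic distribution, or a t distribution with more than four known degrees of freedom, with unknown scale $s_0$. Let $g$ be its density, and let all leverages lie in $[0,1]$. Let $\widehat{\mathcal C}$ be $\mathcal C_0$ computed with an estimator $\widehat s$ in both $F$ and $g$. If $\widehat s-s_0=o_p(1)$ and $n(\widehat s-s_0)^2=o_p(\xi_n)$, then $\delta_n=o_p(1)$.*

Both estimators may be computed from $y$ itself. In (i), the centered residuals of any fit with squared error $o_p(n)$ give $d_n=o_p(1)$. This suffices for least squares candidates with $k_n=O(\xi_n)$, provided $\lambda_n$ decreases slowly enough.

For (ii), suppose the candidates are least squares fits, $\mu$ lies in the span of all the regressors, and $\limsup k_n/n<1$. The usual residual variance then gives $\widehat s-s_0=O_p(n^{-1/2})$. Under (C.3), we thus obtain an asymptotically optimal, tuning-free procedure for logistic or t errors of unknown scale, even when the dimension is proportional to $n$.

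## 4. An Example and an Impossibility Result

In this section $g$ is the standard logistic density, $S=2$, $P_{(1)}=0$ and $P_{(2)}=I_n$. We identify $w$ with the weight $h$ on the second candidate.

**Example 1** (normal-theory weights). Let the errors be standard logistic. Let $\mu$ have $\lfloor n^{1/2}\rfloor$ entries equal to $n^{1/4}$ and all other entries zero. With $\sigma^2$ known, all assumptions of ZZC's Theorem 2 hold. Their weight is $h^*=(1-n\sigma^2/\|y\|^2)_+$, which tends to $1/(1+\sigma^2)$ in probability.

The zero entries of $\mu$ alone give $L_n(h^*)\ge cn$ with probability tending to one. Since $\varphi$ grows linearly, $L_n(0)\le Cn^{3/4}$. The KL loss ratio of their estimator is therefore at least of order $n^{1/4}$.

On the other hand, $R_n(h)\ge cn$ for $h\ge1/2$. For $h<1/2$, Jensen's inequality gives $R_n(h)\ge\lfloor n^{1/2}\rfloor\varphi(n^{1/4}/2)$. Hence $\xi_n\ge cn^{3/4}$, and (C.3)(a) holds with $G=1$. By Theorem 2(i), the loss ratio of the minimizer of $\mathcal C_0$ tends to one.

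For squared error, moment conditions on $F$ are enough. For KL loss, a further condition such as (C.4) is needed.

**Theorem 4.** *Let $F$ be symmetric with a finite fourth moment. Suppose $\chi$ vanishes on an interval $(t_1,t_2)\subset(0,\infty)$ but not identically on $(t_2,\infty)$. There are $c,C>0$ with the following property. For every weight choice $\widetilde w$, which may use $F$ and be randomized, and for all large $n$, some $\mu$ satisfies $\|\mu\|^2\le Cn$, $\xi_n\ge cn$ and*
$$
\Pr\Big\{L_n(\widetilde w)\ge(1+c)\inf_{w\in\mathcal W}L_n(w)\Big\}\ge1/3 .
$$

Assumptions (C.1)–(C.3) all hold in this setting. Such an $F$ can have moments of every order. For instance, take the density $p(x)(1+\cos3x)$, where $p$ is an even, rapidly decreasing density whose Fourier transform is supported in $[-1,1]$. Its characteristic function vanishes on $(1,2)$ and equals $1/2$ at $3$.

## 5. Concluding Remarks

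Asymptotic optimality of model averaging extends from squared error to the KL loss of smooth location models, with no requirement that leverages be small. The penalty then involves the whole error distribution, and gaps in its characteristic function can make the goal unattainable.

The results have limits. For squared error with sub-Gaussian noise they do not improve on Peng (2026), whose bounds are sharper by logarithmic factors. Assumption (C.1) excludes non-smooth working densities such as the Laplace. The criterion need not be convex, and Theorem 2 concerns its global minimizer. Outside the exact case, we have not given a data-driven choice of $\lambda_n$.

## Appendix A: Assumptions

The distribution $F$ and the density $g$ do not change with $n$. Let $r_s=E\|P_{(s)}y-\mu\|^2$, $\bar r=\max_sr_s$, and
$$
H_n=2+\min_{m\ge1}\Big\{\frac{\bar r}{m}+\log\binom{S+m-1}{m}\Big\}.
$$
The binomial coefficient lies between $S$ and $\min\{(m+1)^S,S^m\}$. Taking $m=\lceil\bar r/S\rceil$ or $m=\lceil(\bar r/\log2S)^{1/2}\rceil$ gives
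$$
H_n\le C\min\{S\log(2+\bar r/S),\ (\bar r\log2S)^{1/2}+\log2S\}.
\tag{A.1}
$$

**Assumption C.1.** $Ee_1^4<\infty$. For some $\alpha\ge0$, the function $\rho'(x)-\alpha x$ is bounded. The measure $\nu$ is absolutely continuous apart from a possible atom at zero, and $\int(1+t^2)|\nu|(dt)<\infty$. Moreover, $E\rho'(e_1)=0$ and $\varphi(u)\ge c\min(u^2,1)$ for some $c>0$.

**Assumption C.2.** The operator norms of the $P_{(s)}$ are at most a constant $\Lambda$.

**Assumption C.3.** One of the following holds.

(a) For a fixed integer $G\ge1$, $Ee_1^{4G}<\infty$ and $\gamma_n=(S\xi_n^{-2G}\sum_sr_s^G)^{1/(2G)}\to0$. In this case put $\omega_n=\gamma_n^{1/4}$.

(b) For some $M_n\ge1$,
$$
\omega_n^2=\frac{M_n^2H_n+nE\{e_1^2\,1(|e_1|>M_n)\}}{\xi_n}\to0.
$$

**Assumption C.4.** Either $g$ is normal or $\chi\ne0$ almost everywhere.

The smoothness conditions in (C.1) hold for normal, logistic and t working densities. The last two conditions of (C.1) are automatic when $g$ is the density of $F$, because $\varphi$ is then a KL distance and $\varphi''(0)$ is the Fisher information. They also hold when $F$ and $g$ are symmetric and $\rho''>0$.

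Assumption (C.4) holds if $F$ is infinitely divisible, since $\chi$ then has no zeros. It also holds if $F$ has an exponential moment, since $\chi$ is then analytic. In particular, it covers the uniform and chi-squared errors in the simulations of ZZC.

Remark 2 follows from (A.1) and $\bar r=O(n)$. Take $M_n=C\log n$ for its first statement, and let $M_n$ diverge slowly for its second.

## Appendix B: Proofs

Constants $c,C>0$ depend only on $F$, $g$, $\Lambda$ and $G$. We often suppress $w$ and $n$. Write $u=Py-\mu=\beta+Pe$, where $\beta=P\mu-\mu$, and let $\|\cdot\|_F$ be the Frobenius norm.

Put $\tau(x)=|x|$ if $\alpha>0$, and $\tau(x)=\min(|x|,1)$ if $\alpha=0$. In both cases $\tau(x+z)\le\tau(x)+|z|$. Assumption (C.1) gives
$$
|\rho'(x-v)-\rho'(x)|+|\varphi'(v)|\le C\tau(v),\qquad c\tau(v)^2\le\varphi(v)\le Cv^2.
\tag{B.1}
$$
For the lower bound when $\alpha>0$, use $\varphi(v)\ge\alpha v^2/2-C|v|$ for large $|v|$. Integrating $\rho''$ twice gives
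$$
\rho(x)=\rho(0)+\rho'(0)x+\int\frac{1+\mathrm itx-\exp(\mathrm itx)}{t^2}\,\nu(dt),
\tag{B.2}
$$
where the integrand is at most $x^2/2$ in modulus.

In the exact case, let $B=1$ and $\mathcal I=[0,1]$. Otherwise, let $B=\lambda^{-3/2}$ and $\mathcal I=[-\Lambda,\Lambda]$.

### B.1. Preliminary bounds

**Lemma 1.** *(i) With $a_i=\tau(\beta_i)+|h_i|$, we have $\|a\|^2+\|P\|_F^2\le CR$.*

*(ii) On $\mathcal I\times\mathbb R$, all first and second partial derivatives of $K_\lambda$ are bounded by $CB$, and $|K_\lambda|+|\partial_xK_\lambda|\le CB|h|$.*

*Proof.* (i) We have $Eu_i^2=\beta_i^2+\sigma^2\sum_jP_{ij}^2$. With (B.1), this settles the case $\alpha>0$.

If $\alpha=0$, note that $Eu_i^4\le C(Eu_i^2)^2$. The Paley–Zygmund inequality gives $\Pr(u_i^2\ge Eu_i^2/2)\ge c$. Since $\sum_jP_{ij}^2\le\Lambda^2$,
$$
E\varphi(u_i)\ge c\min(Eu_i^2,1)\ge c'\Big\{\tau(\beta_i)^2+\sum_jP_{ij}^2\Big\}.
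$$
Now sum over $i$.

(ii) We have $A(0,t)=0$ and
$$
\partial_hA=\frac{\chi(t)\chi'(-ht)-\chi'(t-ht)}{t},\qquad
\partial_h^2A=\chi''(t-ht)-\chi(t)\chi''(-ht).
\tag{B.3}
$$
Both derivatives are bounded, because $|\chi'(s)|\le\sigma^2|s|$ and $|\chi''|\le\sigma^2$. In particular, $|A|\le C|h|$.

Regard the fraction in (2.1) as a function of the real and imaginary parts of $\chi(t-ht)$. By scaling, its derivatives of order $j\le2$ are bounded by $C\lambda^{-(j+1)/2}$. Since $\chi'$ and $\chi''$ are bounded, the first and second derivatives of the integrand in $(h,x)$ are bounded by $CB(1+t^2)$. This is $|\nu|$-integrable.

In the exact case, $F$ is infinitely divisible (Sato (1999), Section 15). Kolmogorov's representation then shows that $\ell=\log\chi$ satisfies $|\ell''|\le\sigma^2$ and $|\ell'(s)|\le\sigma^2|s|$. Put
$$
\kappa(h,t)=\exp\{\ell(t)+\ell(-ht)-\ell(t-ht)\}.
$$
This is the characteristic function of $\zeta_h$, so $|\kappa|\le1$. Also $\kappa(0,t)=1$, $|\partial_h\kappa|\le\sigma^2t^2$ and $|\partial_h^2\kappa|\le2\sigma^2t^2+\sigma^4t^4$. The derivative bounds follow from
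$$
K_0(h,x)=\int\exp(\mathrm itx)\frac{1-\kappa(h,t)}{t^2}\,\nu(dt).
$$
This formula agrees with (2.3) by (B.2), since $E\zeta_h=0$.

In both cases $K_\lambda(0,\cdot)=0$. Integrating in $h$ gives the last assertion. ∎

### B.2. Proof of Theorem 1

Fix $i$, put $h=h_i$, and condition on $b=u_i-he_i$, which is independent of $e_i$.

In the exact case, $(1-h)e_i+\zeta_h$ has the same distribution as $e^*-he_i$. By (2.3), the $i$th term of (2.2) has expectation $E\rho(e^*-u_i)=E\rho(e_1)+E\varphi(u_i)$. This proves (i).

For (ii), the variables $e^*-he_i-b$ and $(1-h)e_i-b$ have the same conditional mean. Hence (B.2) gives
$$
E\{\rho(e^*-u_i)-\rho(e_i-u_i)\mid b\}=\int\exp(-\mathrm itb)A(h,t)\,\nu(dt).
$$
By (2.1), $E\{K_\lambda(h,e_i-u_i)\mid b\}$ equals this integral plus
$$
\int\{1-\exp(-\mathrm itb)\}\frac{\lambda A(h,t)}{|\chi(t-ht)|^2+\lambda}\,\nu(dt).
$$
The last term is at most $C\varepsilon(\lambda)|h|\min(|b|,1)$ in modulus. Since $\min(|b|,1)\le\tau(u_i)+|he_i|$, its expected modulus is at most $C\varepsilon(\lambda)\{h^2+E\varphi(u_i)\}$. Sum over $i$ and apply Lemma 1(i).

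The integral defining $\varepsilon(\lambda)$ is continuous in $h$ and monotone in $\lambda$. Under (C.4), it tends to zero for each $h$ by dominated convergence. Dini's theorem makes the convergence uniform. ∎

### B.3. A concentration bound

We use Theorem 2 of Boucheron et al. (2005). Let $Z$ be a function of independent variables, and let $Z_j'$ be its value when the $j$th variable is replaced by an independent copy. With $E'$ denoting expectation over the copies, for $q\ge2$,
$$
\|(Z-EZ)_+\|_{L_q}\le2\sqrt q\,\Big\|\Big\{\sum_jE'(Z-Z_j')_+^2\Big\}^{1/2}\Big\|_{L_q}.
\tag{B.4}
$$

Suppose $U$ has independent coordinates bounded by $CM$, and $D$ has operator norm at most $\Lambda$. For $Z=\|DU\|$, convexity bounds the sum in (B.4) by $CM^2$. Therefore
$$
\big\|\,\|DU\|\,\big\|_{L_q}\le E\|DU\|+CM\sqrt q.
\tag{B.5}
$$

For $M\ge1$, define
$$
X_i=e_i1(|e_i|\le M)-E\{e_i1(|e_i|\le M)\},\qquad \eta^2=E\{e_1^21(|e_1|>M)\}.
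$$
Then $X_i$ is centered, $|X_i|\le2M$, $EX_i^2\le\sigma^2$ and $E(e_i-X_i)^2\le\eta^2$.

**Lemma 2.** *Fix $w$. Let $Y_i$ be a function of $e_i$ with $|Y_i|\le CM$. Suppose functions $J_i(x,z)$ satisfy*
$$
|J_i(x,z)-J_i(x',z)|\le CBM(a_i+|z|),
$$
$$
|\partial_zJ_i(e_i,z)+Y_i|\le CB(a_i+|z|),\qquad |\partial_z^2J_i|\le CB.
$$
*Put $Q=\sum_iJ_i\{e_i,(PX)_i\}$, $N=\sqrt R+\|PX\|+\|P^{\mathrm T}Y\|$ and $\bar N=\sqrt R+E\|P^{\mathrm T}Y\|+M\sqrt q$. Then, for $q\ge2$,*
$$
\|N\|_{L_q}\le C\bar N,\qquad \|Q-EQ\|_{L_q}\le CBM\sqrt q\,\bar N.
$$

*Proof.* The first bound follows from (B.5), since $E\|PX\|\le\sigma\|P\|_F\le C\sqrt R$.

Let $z=PX$ and $v_i=\partial_zJ_i(e_i,z_i)$. Then $\|P^{\mathrm T}v\|\le CBN$. Let $p_j\le\Lambda$ be the norm of the $j$th column of $P$, so that $|h_j|\le p_j$.

Replace $e_j$ by a copy, and let $\Delta_j$ be the resulting change in $X_j$. First change the second arguments of all the $J_i$, using Taylor's formula. Then change the first argument of $J_j$. This gives
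$$
|Q-Q_j'|\le|\Delta_j||(P^{\mathrm T}v)_j|+CB\Delta_j^2p_j^2+CBM(a_j+|z_j|+|\Delta_j|p_j).
$$
Now $|\Delta_j|\le4M$, $E'\Delta_j^2\le X_j^2+\sigma^2$ and $\sum_jp_j^2=\|P\|_F^2\le CR$. Hence
$$
\Big\{\sum_jE'(Q-Q_j')^2\Big\}^{1/2}\le CBM\{N+\|\operatorname{diag}(p)X\|\}.
$$
By (B.5), the last norm has $L_q$ norm at most $C\bar N$. Apply (B.4) to $Q$ and to $-Q$. ∎

### B.4. Proof of Theorem 2

Consider the following two choices of a pair $(J,\theta)$:
$$
J(x,u,h)=\rho(x-u)-\rho(x)+K_\lambda(h,x-u),\qquad \theta=\rho';
$$
$$
J(x,u,h)=\varphi(u),\qquad \theta=0.
$$
For the second choice we may take $B=1$. By (B.1) and Lemma 1, the second derivatives of $J$ in $(u,h)$ are bounded by $CB$, and
$$
|\partial_xJ|+|\partial_uJ+\theta(x)|\le CB\{\tau(u)+|h|\}.
\tag{B.6}
$$
Also, $\theta$ is Lipschitz and $E\theta(e_1)=0$. With $T(w)=\sum_iJ(e_i,u_i,h_i)$, we show that
$$
\sup_{w\in\mathcal W}|T(w)-ET(w)|/R(w)=O_p(B\omega).
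\tag{B.7}
$$
We may assume $\omega\le1$.

**Step 1: reduction to a grid.** Let $m$ attain the minimum defining $H=H_n$. Let $\mathcal G$ be the set of weights whose coordinates are multiples of $1/m$. Then $S\le|\mathcal G|\le\exp(H)$ and $\bar r/m\le H$. We repeatedly use the following fact: the maximum modulus of at most $\exp(H)$ variables, each with $L_H$ norm at most $t$, is $O_p(t)$.

Given $w$, let $w'\in\mathcal G$ be the average of $m$ independent vertices of $\mathcal W$ drawn with probabilities $w_s$. Write $E_w$ for expectation over this draw, and $u^{(s)}$ for $u$ at the $s$th vertex. The vectors $u$ and $h=(h_i)$ are affine in $w$, so the first-order Taylor terms have mean zero under $E_w$. Therefore
$$
|E_wT(w')-T(w)|\le\frac{CB}{m}\Big(\sum_sw_s\|u^{(s)}\|^2+\bar r\Big).
$$
Here we used $\sum_iP_{(s),ii}^2\le r_s/\sigma^2$. Taking expectations over $e$ gives
$$
|E_wET(w')-ET(w)|\le CBH,\qquad E_wR(w')\le R(w)+CH.
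$$
It follows that (B.7) holds once we have established the same bound with $\mathcal G$ in place of $\mathcal W$, together with
$$
H\le C\omega\xi,\qquad\max_s\|u^{(s)}\|^2=O_p(\bar r+\omega\xi).
\tag{B.8}
$$

**Step 2: Assumption (C.3)(b).** Take $M=M_n$, so that $M^2H+n\eta^2=\omega^2\xi$. We have $\|e-X\|=O_p(\sqrt n\,\eta)$. By (B.5), $\max_s\|P_{(s)}X\|=O_p(\sqrt{\bar r}+M\sqrt H)$. These facts give (B.8).

Define
$$
\Psi(x)=\sum_iJ\{x_i,\beta_i+(Px)_i,h_i\},
$$
so that $T=\Psi(e)$. By (B.6), Lemma 2 applies to $Q=\Psi(X)$ with $Y_i=\theta(X_i)$. Since $\theta(e_i)$ is centered,
$$
E\|P^{\mathrm T}Y\|\le E\|P^{\mathrm T}\theta(e)\|+CE\|e-X\|\le C\sqrt R .
$$
With $q=H$, we have $\bar N\le C\sqrt R$. Lemma 2 therefore yields
$$
\max_{\mathcal G}N/\sqrt R=O_p(1),\qquad \max_{\mathcal G}|\Psi(X)-E\Psi(X)|/R=O_p(B\omega).
$$

The gradient of $\Psi$ is $(\partial_xJ)_i+P^{\mathrm T}(\partial_uJ)_i$. On the segment from $X$ to $e$, (B.6) bounds its norm by $CB(N+\|e-X\|)$. Thus
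$$
|\Psi(e)-\Psi(X)|\le CB\|e-X\|(N+\|e-X\|).
$$
After division by $R$, the right side is $O_p(B\omega)$ uniformly on $\mathcal G$. By the Cauchy–Schwarz inequality, its expectation is at most $CB\omega R$. This proves the bound on the grid.

**Step 3: Assumption (C.3)(a).** By definition, $S^{1/(2G)}\bar r^{1/2}\le\gamma\xi$. By (B.1), $\xi\le C\bar r$. Hence $S^{1/G}\le C\gamma^2\xi$, and (A.1) gives $H\le C\gamma\xi$. Take $M=\gamma^{-1/4}$. The fourth moment then gives $\eta\le C/M=C\omega$.

We need two standard moment bounds. Let $(U_i,V_i)$ be independent centered pairs with bounded moments of order $4G$. For a non-random vector $b$ and matrix $D$,
$$
\|b^{\mathrm T}U\|_{L_{2G}}\le C\|b\|,\qquad
\|U^{\mathrm T}DV-EU^{\mathrm T}DV\|_{L_{2G}}\le C\|D\|_F .
\tag{B.9}
$$
Both follow from the martingale inequality $\|\sum_id_i\|_{L_{2G}}^2\le C\sum_i\|d_i\|_{L_{2G}}^2$, a consequence of Burkholder's inequality. For the second bound, apply it once to the diagonal of $D$ and twice to each triangular part.

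Apply (B.9) to the matrices $P_{(s)}^{\mathrm T}P_{(t)}$, whose Frobenius norms are at most $C\sqrt{r_s}$, and take the maximum over pairs $(s,t)$. For $U=e$ and for $U=e-X$, this gives
$$
\sup_{w\in\mathcal W}\big|\|P(w)U\|^2-E\|P(w)U\|^2\big|=O_p(\gamma\xi).
\tag{B.10}
$$
The choice $U=e$ completes the proof of (B.8).

Now decompose
$$
J(x,\beta_i+z,h_i)=J(x,\beta_i,0)-\theta(x)z+J_i(x,z),
$$
and consider the corresponding three parts of $T$.

*First part.* This is non-random when $J=\varphi$. In the other case, write $\rho(x)=\alpha x^2/2+\rho_0(x)$, where $\rho_0$ is Lipschitz. Apart from a non-random term, the first part is
$$
-\alpha e^{\mathrm T}\beta+\sum_i\{\rho_0(e_i-\beta_i)-\rho_0(e_i)\}.
$$
The term $e^{\mathrm T}\beta$ is linear in $w$, so (B.9) at the vertices shows that it is uniformly $O_p(\gamma\xi)$.

For the sum, we use symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12). The latter states that, for Rademacher signs $\epsilon_i$ and 1-Lipschitz functions $f_i$ vanishing at zero,
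$$
E\sup_\beta\Big|\sum_i\epsilon_if_i(\beta_i)\Big|\le2E\sup_\beta\Big|\sum_i\epsilon_i\beta_i\Big|.
$$
By (B.9) at the vertices, the right side is at most $C\gamma\xi$. The centered first part is therefore uniformly $O_p(\gamma\xi)$.

*Second part.* This is $-\theta(e)^{\mathrm T}P(w)e$, which is linear in $w$. By (B.9) at the vertices, its centered version is uniformly $O_p(\gamma\xi)$.

*Third part.* When $J=\varphi$, the function $J_i$ does not depend on $x$. In the other case,
$$
J_i(x,z)=-\int_0^z\{\rho'(x-\beta_i-v)-\rho'(x)\}\,dv+K_\lambda(h_i,x-\beta_i-z).
$$
Because $\rho_0'$ is bounded, the oscillation of $J_i$ in $x$ is at most $C|z|+CB|h_i|$. Together with (B.6), this verifies the hypotheses of Lemma 2 with $Y=0$.

Take $q=H$. Since $M^2H\le C\omega^2\xi$, we obtain
$$
\max_{\mathcal G}N/\sqrt R=O_p(1),\qquad\max_{\mathcal G}|Q-EQ|/R=O_p(B\omega).
$$
It remains to replace $PX$ by $Pe$ in $Q$. With $v=P(e-X)$, the change is at most $CB\|v\|(N+\|v\|)$. We have $E\|v\|^2\le C\eta^2R$, so the expected change is at most $CB\omega R$. By (B.10), $\sup_w\|v\|^2/R=O_p(\eta^2+\gamma)=O_p(\omega^2)$. The change divided by $R$ is thus $O_p(B\omega)$ uniformly on $\mathcal G$. This completes the proof of (B.7).

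**Step 4: conclusion.** For the two choices of $J$, the sum $T$ equals $\mathcal C_\lambda(w)-\sum_i\rho(e_i)$ and $L_n(w)$, respectively. By (B.7), Theorem 1 and $\delta_n=o_p(1)$, there is a random $c_n$ not depending on $w$ such that
$$
\sup_w\left|\frac{\widehat{\mathcal C}(w)-c_n}{R_n(w)}-1\right|=o_p(1),\qquad
\sup_w\left|\frac{L_n(w)}{R_n(w)}-1\right|=o_p(1).
\tag{B.11}
$$
The first relation gives $R_n(\widehat w)/\xi_n\to1$ in probability. The second then gives the theorem. ∎

### B.5. Proof of Theorem 3

(i) Work on the event $d_n\le1$, and let $\widehat\chi$ be the characteristic function of $\widehat F$. An optimal coupling gives $|\widehat\chi(s)-\chi(s)|\le|s|d_n$.

For a mean-zero distribution, $\chi'(s)=E[\mathrm ie_1\{\exp(\mathrm ise_1)-1\}]$. The function $x\{\exp(\mathrm isx)-1\}$ has derivative at most $2|sx|$ in modulus. The same coupling and the Cauchy–Schwarz inequality therefore give $|\widehat\chi'(s)-\chi'(s)|\le C|s|d_n$.

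By (B.3), $|\widehat A-A|\le C|h|(1+|t|)d_n$. The fraction in (2.1) is bounded by $C\lambda^{-1/2}$ and is $C\lambda^{-1}$-Lipschitz in $\chi(t-ht)$. Hence
$$
|\widehat K_\lambda(h,x)-K_\lambda(h,x)|\le C\lambda^{-1}d_n|h| .
$$
Finally, $\sum_i|h_i|\le\sqrt n\,\|P\|_F\le C\sqrt{nR}$. For least squares candidates, $P$ is positive semidefinite with rank at most $k_n$, so $\sum_i|h_i|=\operatorname{trace}P\le\sqrt{k_n}\,\|P\|_F$. This proves (i).

(ii) By rescaling, take $s_0=1$. Up to a term not depending on $w$, the criterion computed with scale $s$ is
$$
\Gamma_s=\sum_i\Big[\rho\Big(\frac{e_i-u_i}{s}\Big)-\rho\Big(\frac{e_i}{s}\Big)+K_0\Big(h_i,\frac{e_i-u_i}{s}\Big)\Big].
$$
Let $\varrho(x)=x\rho'(x)$. In the t case, $\varrho$ is bounded and Lipschitz. In the logistic case, it is Lipschitz and $\varphi$ grows linearly. In both cases, for $s\in[1/2,2]$,
$$
|\varrho(x-u/s)-\varrho(x)|\le C\{\tau(u)+\varphi(u)\}.
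$$

Both densities satisfy $|\rho'''(x)|\le C/(1+|x|)$. Additivity of cumulants gives $E\zeta_h=0$, $E\zeta_h^2=2\sigma^2h$ and $E\zeta_h^4\le Ch$. Apply Taylor's formula to $\partial_xK_0=E\rho'(x+\zeta_h)-\rho'(x)$, and use $|x|/(1+|x+v|)\le1+|v|$. The result is
$$
|x\,\partial_xK_0(h,x)|\le CE\{\zeta_h^2(1+|\zeta_h|)\}\le Ch .
$$
Consequently,
$$
|\partial_s\Gamma_s|\le C\{\sqrt{nL_n(w)}+L_n(w)+\sqrt{nR_n(w)}\}.
$$
The second relation in (B.11) does not involve $\delta_n$, so we may use it here. It gives $\delta_n=O_p[|\widehat s-1|\{1+(n/\xi_n)^{1/2}\}]=o_p(1)$. ∎

### B.6. Proof of Theorem 4

For the logistic density, $\nu(dt)=t\,dt/\sinh(\pi t)$ is a positive measure. The function $\varphi$ is strictly convex with minimum at zero, and $\varphi'$ increases from $-1$ to $1$. For a signed measure $\Pi$ with finite second absolute moment, define
$$
r_\Pi(h)=\int E\varphi\{he_1-(1-h)x\}\,\Pi(dx).
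$$

Enlarge $t_2$ to the right endpoint of the interval on which $\chi$ vanishes. Choose $s_1\in(t_1,t_2)$ and $t_0>t_2$, both close enough to $t_2$ that $\chi(t_0)\chi(t_0-s_1)\ne0$. Put $h_1=1-s_1/t_0$.

Let $\Delta$ be a real, even Schwartz function with $\int|\Delta|=1$. Choose it so that its Fourier transform $\widetilde\Delta$ is nonnegative and supported in a small neighborhood of $\pm s_1$. Then $\int\Delta=\int x\Delta=0$, and $\Delta*F=0$ because $\widetilde\Delta\chi=0$. By (B.2),
$$
r_\Delta(h)=-\int\chi(t)\chi(ht)\widetilde\Delta(t-ht)\,t^{-2}\,\nu(dt).
$$
Thus $r_\Delta(0)=0$. Also $r_\Delta(h_1)\ne0$, since the integrand has constant sign when the neighborhood is small. Hence $r_\Delta'(h_0)\ne0$ for some $h_0\in(0,1)$. Changing the sign of $\Delta$ if necessary, assume $r_\Delta'(h_0)>0$.

Let $\Pi$ put mass $1-p$ at a point $x_0$ and spread the rest with density $p|\Delta|$. Then
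$$
r_\Pi'(h_0)=\int E[(e_1+x)\varphi'\{h_0e_1-(1-h_0)x\}]\,\Pi(dx).
$$
For small $p>0$, this is positive at $x_0=0$. It tends to $-\infty$ as $x_0\to\infty$. Choose $x_0$ so that it vanishes.

The measures $\Pi_\pm=\Pi\pm p\Delta$ are probability distributions with finite variance, and $\Pi_+*F=\Pi_-*F$. The functions $r_\pm=r_{\Pi_\pm}$ are positive and convex on $[0,1]$, with $r_+'(h_0)>0>r_-'(h_0)$. Hence, for some $c>0$,
$$
\min_{h\ge h_0}r_+(h)\ge(1+2c)\min_hr_+(h),\qquad
\min_{h\le h_0}r_-(h)\ge(1+2c)\min_hr_-(h).
$$

Draw the $\mu_i$ independently from $\Pi_+$ or from $\Pi_-$. The distribution of $y$, and therefore that of the chosen weight $\widetilde h$, is the same in both cases. At least one of the events $\{\widetilde h\ge h_0\}$ and $\{\widetilde h\le h_0\}$ has probability at least $1/2$. Use $\Pi_+$ for the first event and $\Pi_-$ for the second.

Since $\varphi$ is Lipschitz, the law of large numbers shows that $L_n(h)/n$ and $R_n(h)/n$ converge in probability to $r_\pm(h)$, uniformly on $[0,1]$. Here $R_n$ is computed conditionally on $\mu$. Also, $\|\mu\|^2/n$ converges to a finite limit.

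After decreasing $c$ if necessary, the inequalities $\|\mu\|^2\le Cn$, $\xi_n\ge cn$ and $L_n(\widetilde h)\ge(1+c)\inf_hL_n(h)$ hold together with probability at least $1/2-o(1)$. Conditioning on $\mu$ yields the required vector. ∎
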